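\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attaining the Long-Term Benchmark with a Flexible Horizon in\\ Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with $m$ adversarial constraints against the best fixed action that satisfies the constraints \emph{in aggregate}. Mannor, Tsitsiklis and Yu showed that no policy keeps both regret and violation sublinear against this benchmark at all horizons. We ask whether the benchmark can be attained at \emph{some} horizon in every window $[T,\Lambda T]$, and we determine the optimal per-round error in terms of $L=\ln\Lambda$. With one constraint and an adaptive adversary, it is $\Theta(1/L)$. In particular, one deterministic first-order policy attains the benchmark along an infinite sequence of horizons on every input. With two constraints, an adaptive adversary can force a constant error at every large horizon.

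Against an oblivious adversary, randomization changes both answers. The optimal error is $\exp(-\Theta(\sqrt{L\ln L}))$ for one constraint and $\tilde\Theta(L^{-1/(2m-2)})$ for $m\ge2$ constraints. Our upper bounds are dimension-free, and they require neither Slater's condition nor knowledge of $T$.
\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner chooses an action on every round and is then shown a convex cost function and $m$ convex constraint functions. The learner has to satisfy the constraints only in the long run. Its natural competitor is therefore the best fixed action that also satisfies them in the long run, which we call the \emph{long-term benchmark}. For instance, if a route must deliver a prescribed cumulative bandwidth, then a route that falls short on some rounds and makes up for it on others is a legitimate competitor.

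\citet{mannor} proved that sublinear regret and sublinear violation are incompatible against this benchmark. Most of the COCO literature consequently uses a competitor that is feasible on every single round. Against that weaker competitor, \citet{sinhavaze} obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation. \citet{sarkarsinha} made these guarantees \emph{anytime}, using time-varying Lyapunov functions in place of restarts.

An anytime policy produces one trajectory that can be judged at every horizon. From this viewpoint, the impossibility theorem says that bad horizons recur. It leaves open whether good horizons recur as well. Suppose that the learner is asked to stop at an arbitrary time $T$, but may continue until time $\Lambda T$. Can it find a moment at which its entire history, from round one, is nearly feasible and nearly as cheap as the long-term benchmark for that moment?

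We answer this question for every number of constraints and for both standard types of adversary. Table~\ref{tab} gives the optimal rates.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Adaptive adversary & Oblivious adversary\\
\midrule
$m=1$ & $\Theta(1/L)$ & $\exp\big(-\Theta(\sqrt{L\ln L})\big)$\\[2pt]
$m\ge2$ & $\Theta(1)$ & $\tilde\Theta\big(L^{-1/(2m-2)}\big)$\\
\bottomrule
\end{tabular}
\caption{Optimal per-round regret and violation at the best horizon in $[T,\Lambda T]$, for large $T$ and $L=\ln\Lambda$. Constants may depend on $m$, and $\tilde\Theta$ hides powers of $\ln L$.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For one constraint, we show that gradient descent on a slowly oscillating mixture of the cost and the constraint attains the long-term benchmark in every long window (Theorem~\ref{thm:sweep}). The policy never restarts, and it recognizes a good horizon without computing the benchmark.
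\item For any number of constraints, we construct a family of learners whose equilibrium Lagrange weight moves in small steps, whatever the adversary does. Learning then reduces to a randomized search for a moving point. This gives the upper bounds in the second column (Theorem~\ref{thm:rand}).
\item We prove matching lower bounds for all four entries (Theorems~\ref{thm:lb-ad} and~\ref{thm:lb-ob}). For two constraints, this strengthens the impossibility theorem from infinitely many horizons to all large horizons.
\item We show that the benchmark is also attained on average over a scale-invariant random horizon. This holds for any $m$, against an adaptive adversary (Theorem~\ref{thm:avg}).
\end{itemize}
These are not guarantees at a prescribed horizon, which remain impossible. Remark~\ref{rem:most} shows that they cannot be extended to most horizons either.

\section{Related Works}

The closest work is that of \citet{mannor}. They call the long-term benchmark the reward-in-hindsight, show that it is unattainable even with one constraint, and attain its convex hull instead. \citet{bernstein} improve on the convex hull when the opponent's play happens to be statistically restricted.

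Later work relaxes the problem in three main ways. The first requires the comparator to be feasible on every round \citep{neelyyu,guo,sinhavaze,sarkarsinha}. Recent results for adversarial constraints retain this requirement \citep{bala,yulee}. The second requires the comparator to be feasible on all short windows \citep{liakopoulos}, or to follow a spending schedule \citep{stradi,braverman}. The third accepts a multiplicative loss, either in the reward \citep{immorlica,kesselheim,castiglioni} or in the budget \citep{sms}. We keep the original benchmark and additive regret, and relax only the time of evaluation. To our knowledge, no earlier result gives sublinear regret and violation against this benchmark on arbitrary inputs, even along a subsequence of horizons.

A learner also chooses its time scale in selective prediction \citep{drucker,qiao}. There it selects a future interval whose average it can predict. Here the evaluation always covers the whole past. We borrow two further devices. The coupling of learners in Section~\ref{sec:path} follows the fixed-point idea of \citet{blum}, and the equilibrium weight is obtained by the classical excess-demand argument \citep{gale}. Our lower bounds iterate the spend-or-save dilemma of \citet{mannor} and \citet{immorlica}.

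\section{Problem formulation}

The decision set $\X$ is a non-empty compact convex subset of a Euclidean space, with diameter at most $D$. On round $t$, the learner plays $x_t\in\X$ and then observes convex functions $f_t,g_t^1,\dots,g_t^m:\X\to[-1,1]$ with subgradients of norm at most $G$. An \emph{adaptive} adversary may choose these functions after seeing $x_1,\dots,x_t$. An \emph{oblivious} adversary fixes them in advance. Against a deterministic policy, the two are equally strong.

The long-term benchmark at horizon $t$ is
\begin{equation}\label{eq:opt}
\OPT_t=\min\Big\{\sum_{s=1}^t f_s(u):\ u\in\X,\ \ \sum_{s=1}^t g_s^i(u)\le0\ \text{ for } 1\le i\le m\Big\}.
\end{equation}
We assume only that \eqref{eq:opt} is feasible for each $t$. The feasible point may depend on $t$. Regret, violation and error are defined by
\[
R_t=\sum_{s=1}^t f_s(x_s)-\OPT_t,\qquad
V_t^i=\sum_{s=1}^t g_s^i(x_s),\qquad
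\err_t=\frac1t\max\{0,R_t,V_t^1,\dots,V_t^m\}.
\]
Violation is a signed sum, so the learner and the benchmark face the same constraint. We omit the superscript when $m=1$.

A horizon $t$ is \emph{$\epsilon$-good} if $\err_t\le\epsilon$. The learner can evaluate $\err_t$ after round $t$. Hence, if a window contains an $\epsilon$-good horizon, the learner can stop at one.

Table~\ref{tab} reports the infimum of all $\epsilon$ with the following property. For every $\X$ and $G$ and all sufficiently large $T$, some policy has an $\epsilon$-good horizon in $[T,\Lambda T]$ with probability at least $1/2$, against every adversary of the given type.

\section{One Constraint and an Adaptive Adversary}

\subsection{Technical Overview}

A no-regret algorithm for the losses $(1-w)f_t+wg_t$ keeps $(1-w)R_t+wV_t$ small at every horizon. This survives if $w$ changes slowly as a function of $\ln t$, because most of the rounds before $t$ are close to $t$ on that scale. We let $w$ oscillate between $0$ and $1$. Regret is small when $w=0$, violation is small when $w=1$, and at least one of them is small at all times. Since violation changes gradually, both are small at some intermediate time.

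\subsection{Preliminaries: Anytime Unconstrained Algorithms}

We use two standard results. Both hold for every loss sequence and every $t\ge1$.

\begin{theorem}[{\citealp[Theorem 4.14]{orabona}}]\label{thm:ada}
Let \textsf{AdaGrad} denote projected online gradient descent with step sizes $D/\sqrt{2\sum_{s\le t}\|\nabla_s\|^2}$, where $\nabla_s$ is the subgradient observed on round $s$. On convex losses, its regret against any $u\in\X$ after $t$ rounds is at most $D\sqrt{2\sum_{s\le t}\|\nabla_s\|^2}$.
\end{theorem}

\begin{theorem}[{\citealp[Theorem 2.3]{cbl}}]\label{thm:hedge}
Let \textsf{Hedge} denote exponential weights with the standard decreasing learning rate. On $n\ge2$ experts with losses in $[-B,B]$, it uses strictly positive weights, and its regret after $t$ rounds is at most $4B\sqrt{t\ln n}$.
\end{theorem}

\subsection{Design and Analysis of the Policy}

\subsubsection{Surrogate cost functions}

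Let $\psi$ be the continuous $1$-periodic function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and is linear on the other two quarters. It is $4$-Lipschitz. We consider two schedules:
\[
\text{(a)}\quad w_t=\psi\Big(\frac{2\ln t}{L}\Big)\ \text{ with } L\ge8,
\qquad\qquad
\text{(b)}\quad w_1=0,\ \ w_t=\psi(2\log_2\ln t)\ \text{ for } t\ge2.
\]
As in \citet{sarkarsinha}, a time-varying surrogate is passed to \textsf{AdaGrad}. Here the weight does not depend on the past violations.

\begin{algorithm}[h]
\caption{Oscillating-weight policy}\label{alg:sweep}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Play the action $x_t$ proposed by \textsf{AdaGrad}, and observe $f_t,g_t$.
\STATE Pass $\hat f_t=(1-w_t)f_t+w_tg_t$ to \textsf{AdaGrad}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The regret decomposition inequality}

Fix $t$ and let $u$ attain \eqref{eq:opt}. Put $\alpha_s=f_s(x_s)-f_s(u)$ and $\gamma_s=g_s(x_s)-g_s(u)$. Then $\sum_{s\le t}\alpha_s=R_t$, $\sum_{s\le t}\gamma_s\ge V_t$ and $|\gamma_s-\alpha_s|\le4$. By Theorem~\ref{thm:ada},
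\begin{align}
(1-w_t)R_t+w_tV_t
&\le\sum_{s\le t}\big(\hat f_s(x_s)-\hat f_s(u)\big)+\sum_{s\le t}(w_t-w_s)(\gamma_s-\alpha_s)\nonumber\\
&\le GD\sqrt{2t}+4\sum_{s\le t}|w_t-w_s|.\label{eq:decomp}
\end{align}

For schedule (a), $|w_t-w_s|\le 8\ln(t/s)/L$. For schedule (b) with $t\ge3$ and $s\ge\sqrt t$,
\[
|w_t-w_s|\le 8\log_2\frac{\ln t}{\ln s}\le\frac{8}{\ln2}\cdot\frac{\ln(t/s)}{\ln s}\le\frac{24\ln(t/s)}{\ln t}.
\]
The final bound also holds for $s<\sqrt t$, where it exceeds $1$. Since $\sum_{s\le t}\ln(t/s)\le t$, we obtain
\begin{equation}\label{eq:key}
(1-w_t)R_t+w_tV_t\le E_t,\qquad
E_t:=GD\sqrt{2t}+\begin{cases}32t/L&\text{for (a)},\\ 96t/\ln t&\text{for (b) and } t\ge3.\end{cases}
\end{equation}
In both cases $E_t$ is non-decreasing.

\subsubsection{Locating a good horizon}

Consider the window $[T,\Lambda T]$ for (a), or the window $[T,T^2]$ with $T\ge8$ for (b). It spans two periods of $\psi$, so it contains a complete plateau at level $0$ and one at level $1$. These plateaus have the form $[s,se^{L/8}]$ or $[s,s^{2^{1/8}}]$, and their length exceeds $1$. Hence the window contains integers $t',t''$ with $w_{t'}=0$ and $w_{t''}=1$.

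By \eqref{eq:key}, $R_{t'}\le E_{t'}$ and $V_{t''}\le E_{t''}$. If also $V_{t'}\le E_{t'}$, take $\tau=t'$. Otherwise, there are adjacent integers $\tau,\tau'$ between $t'$ and $t''$ with $V_\tau>E_\tau$ and $V_{\tau'}\le E_{\tau'}$. The first inequality and \eqref{eq:key} force $w_\tau<1$ and $R_\tau\le E_\tau$. The second gives $V_\tau\le V_{\tau'}+1\le E_{\tau+1}+1$. In either case $\max\{R_\tau,V_\tau\}\le E_{\tau+1}+1$. We have proved the following theorem.

\begin{theorem}\label{thm:sweep}
Let $m=1$. Against every adaptive adversary, Algorithm~\ref{alg:sweep} satisfies the following.
\begin{enumerate}
\item[(a)] With schedule (a), for every $T\ge1$ there is a horizon $\tau\in[T,\Lambda T]$ with
\[
\max\{R_\tau,V_\tau\}\le \frac{32\tau}{\ln\Lambda}+2GD\sqrt\tau+5.
\]
\item[(b)] With schedule (b), for every $T\ge8$ there is a horizon $\tau\in[T,T^2]$ with
\[
\max\{R_\tau,V_\tau\}\le \frac{96(\tau+1)}{\ln\tau}+2GD\sqrt\tau+1.
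\]
In particular, $\liminf_{t\to\infty}\err_t=0$ on every input.
\end{enumerate}
\end{theorem}

\begin{remark}
The learner can stop without solving \eqref{eq:opt}. It waits until either $E_t<V_t\le E_{t+1}+1$, or $w_t=0$ and $V_t\le E_t$. Either event certifies the stated bound.
\end{remark}

\begin{remark}
A Slater margin removes the violation altogether. Suppose that for each $t$ some action satisfies $\sum_{s\le t}g_s(u)\le-\rho t$, and let $2\epsilon\le\rho$. Run the policy with $(g_t+2\epsilon)/2$ in place of $g_t$. An $\epsilon$-good horizon of the new problem has $V_\tau\le0$ in the original one. Mixing the original benchmark with weight $2\epsilon/\rho$ of the strictly feasible action shows that $R_\tau\le(1+4/\rho)\epsilon\tau$.
\end{remark}

\section{A Randomized Algorithm for Oblivious Adversaries}

Now let $m\ge1$ be arbitrary. Fix $\epsilon\in(0,1/16]$ and put
\[
N=\lceil16m/\epsilon\rceil,\qquad \delta=N^{-2},\qquad h=N^{-6}.
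\]
Write $\ell_t=(f_t,g_t^1,\dots,g_t^m)$, with coordinates indexed by $0,\dots,m$. Let $\Delta\subset\mathbb R^{m+1}$ be the probability simplex.

We first construct a virtual learner for each weight $w\in\Delta$, together with a path $\pi_t\in\Delta$. A learner whose weight is close to $\pi_t$ will have a good horizon at $t$. We then search for this path.

\subsection{The Equilibrium Path}\label{sec:path}

For independently run learners, nothing prevents a successful weight from disappearing while another appears far away. We exclude such jumps by making the learners compete with one another.

\paragraph{Coupled learners.}
Let $\mathcal V=(h\mathbb Z)^{m+1}\cap[0,2]^{m+1}$. For each $v\in\mathcal V$, let $a_t^v$ be the action of \textsf{AdaGrad} on the losses $\ip{v}{\ell_t(\cdot)}$. Each $v$ also runs \textsf{Hedge} on the experts $\{*\}\cup\mathcal V$, with weights $\theta_t^v$. Define actions $y_t^v$ by the linear system
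\begin{equation}\label{eq:fixed}
y_t^v=\theta_t^v(*)\,a_t^v+\sum_{v'\in\mathcal V}\theta_t^v(v')\,y_t^{v'},\qquad v\in\mathcal V.
\end{equation}
The matrix $\Theta=(\theta_t^v(v'))_{v,v'}$ is non-negative, with row sums $1-\theta_t^v(*)<1$. Therefore $(I-\Theta)^{-1}\operatorname{diag}(\theta_t^v(*))$ exists and is a stochastic matrix. So \eqref{eq:fixed} has a unique solution, and each $y_t^v$ lies in $\X$.

After round $t$, the \textsf{Hedge} instance of $v$ charges $\ip{v}{\ell_t(a_t^v)}$ to expert $*$ and $\ip{v}{\ell_t(y_t^{v'})}$ to expert $v'$. By convexity, $\ip{v}{\ell_t(y_t^v)}$ is at most the weighted average of these charges. Thus, on its own losses, the sequence $y^v$ has average regret at most
\[
\rho_t=2(m+1)\big(\sqrt2\,GD+4\sqrt{\ln(|\mathcal V|+1)}\big)/\sqrt t
\]
against every fixed action and against every other sequence $y^{v'}$. Let $T_0$ be the first $t$ with $\rho_t\le h$ and $(4N+4)/t\le h$. Then $T_0=O_m(N^{12}(G^2D^2+\ln N))$. We assume $t\ge T_0$ below.

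\paragraph{A stable lower bound on the benchmark.}
Without Slater's condition, $\OPT_t/t$ can jump. Let $\bar f_t,\bar g_t^i$ be the averages of the first $t$ functions, and define
\[
b_t=\min_{u\in\X}\Big\{\bar f_t(u)+2N\max_i\big(\bar g_t^i(u)\big)^+\Big\}.
\]
Then $-1\le b_t\le\OPT_t/t\le1$ and $|b_{t+1}-b_t|\le(4N+2)/t$. The minimizer $u$ satisfies $\bar f_t(u)\le b_t$ and $\bar g_t^i(u)\le1/N$ for all $i$. Put
\[
z_t^v=\frac1t\sum_{s\le t}\ell_s(y_s^v)-(b_t,0,\dots,0).
\]
We have $\|z_t^v\|_\infty\le2$ and $\|z_t^v-z_t^{v'}\|_\infty\le2$. The regret bounds against $u$ and against $y^{v'}$, and the choice of $T_0$, give
\begin{equation}\label{eq:grid}
\ip{v}{z_t^v}\le h+\frac{2m}N,\qquad
\ip{v}{z_t^v-z_t^{v'}}\le h,\qquad
\|z_{t+1}^v-z_t^v\|_\infty\le h.
\end{equation}

\paragraph{Smoothing.}
Let $U$ be uniform on $[0,1]^{m+1}$. For $w\in\Delta$, let $v(w)$ be $w+U/N$ rounded down to $\mathcal V$. Define
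\[
x_t(w)=\E_U\, y_t^{v(w)},\qquad z_t(w)=\E_U\, z_t^{v(w)}.
\]
For all $w,w'\in\Delta$,
\begin{align}
\ip{w}{z_t(w)}&\le(4m+3)/N,\label{eq:walras}\\
\|z_t(w)-z_t(w')\|_\infty&\le2N\|w-w'\|_1,\label{eq:lip}\\
\ip{w-w'}{z_t(w)-z_t(w')}&\le(2m+4)h.\label{eq:mono}
\end{align}
Inequality \eqref{eq:walras} follows from \eqref{eq:grid} and $\|v(w)-w\|_1\le(m+1)/N$. For \eqref{eq:lip}, the laws of $w+U/N$ and $w'+U/N$ have total variation distance at most $N\|w-w'\|_1$. For \eqref{eq:mono}, use the same $U$ in $v=v(w)$ and $v'=v(w')$. Applying the middle inequality of \eqref{eq:grid} twice gives $\ip{v-v'}{z_t^v-z_t^{v'}}\le2h$. Finally, $v-v'$ differs from $w-w'$ by at most $h$ in each coordinate.

\paragraph{The path.}
By Brouwer's theorem, the map $w\mapsto\mathrm{Proj}_\Delta(w+z_t(w)-w/N)$ has a fixed point. Let $\pi_t$ be the lexicographically smallest one. It satisfies
\begin{equation}\label{eq:vi}
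\ip{z_t(\pi_t)-\pi_t/N}{w-\pi_t}\le0\qquad\text{for all } w\in\Delta.
\end{equation}
The point $\pi_t$ is a deterministic function of the first $t$ costs and constraints.

\begin{lemma}\label{lem:path}
For every $t\ge T_0$, the following statements hold.
\begin{enumerate}
\item[(i)] $\|\pi_{t+1}-\pi_t\|_2\le\delta$.
\item[(ii)] Let $w\in\Delta$ satisfy $\|w-\pi_t\|_2\le2\delta$. If the learner plays $x_s(w)$ on all rounds $t/N<s\le t$, then $t$ is $\epsilon$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
Add \eqref{eq:vi} at time $t$ with $w=\pi_{t+1}$ to \eqref{eq:vi} at time $t+1$ with $w=\pi_t$. Using \eqref{eq:mono} and the last inequality of \eqref{eq:grid}, we get
\[
\frac1N\|\pi_t-\pi_{t+1}\|_2^2
\le\ip{z_t(\pi_t)-z_{t+1}(\pi_{t+1})}{\pi_t-\pi_{t+1}}
\le(2m+6)h\le Nh.
\]
Since $N^2h=\delta^2$, this proves (i).

For (ii), apply \eqref{eq:vi} to the vertices of $\Delta$ and use \eqref{eq:walras}. Every coordinate of $z_t(\pi_t)$ is then at most $(4m+4)/N$. By \eqref{eq:lip}, passing to $z_t(w)$ adds at most $4\sqrt{m+1}/N$. Convexity gives $\ell_s(x_s(w))\le\E_U\ell_s(y_s^{v(w)})$ in each coordinate. The rounds $s\le t/N$ add at most $2/N$ to each average. Since $b_t\le\OPT_t/t$, we conclude that
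\[
\err_t\le\frac{4m+6+4\sqrt{m+1}}{N}\le\frac{16m}{N}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Searching for the Path}

The learner sees $\pi_t$, but a newly chosen weight becomes useful only after time has grown by a factor $N$. It must therefore choose a weight that the path will pass later.

Divide time into consecutive \emph{cycles}, each of which multiplies time by $N^{n+2}$. The integer $n$ is specified below. In a cycle starting at $t_0\ge T_0$, put
\[
t_k=N^kt_0,\qquad P_k=\pi_{t_k},\qquad d_k=\|P_{k+1}-P_k\|_2+\delta\in[\delta,2].
\]
For $1\le k\le n$, \emph{trial $k$} draws a point $w$ in the affine hull of $\Delta$ after round $t_k$. It then plays $x_s(\mathrm{Proj}_\Delta w)$ for $t_k<s\le t_{k+2}$. The point is drawn as follows.
\begin{itemize}
\item If $m=1$, put $Z=\ln(1+2/\delta)$ and let $n$ be the least integer with $n\ln n\ge64Z$. The point is $P_k$ shifted by a signed distance $\xi$. With probability $\frac12$, $\xi$ has density $1/(2Z(|\xi|+\delta))$ on $[-2,2]$. Otherwise, $\xi$ is uniform on $[-2\sqrt n\,d_{k-1},\,2\sqrt n\,d_{k-1}]$.
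\item If $m\ge2$, put $n=\lceil\log_2(12/\delta)\rceil$. Draw $r$ uniformly from $\{2\delta,4\delta,\dots,2^n\delta\}$. The point is uniform in the $m$-dimensional ball of radius $r$ around $P_k$.
\end{itemize}

\begin{algorithm}[h]
\caption{Randomized equilibrium search}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Update all virtual learners \eqref{eq:fixed} on every round.
\FOR{each cycle}
\STATE Toss a fair coin to select the odd or the even indices in $\{1,\dots,n\}$.
\STATE Run the selected trials, which occupy disjoint rounds. Play arbitrarily on the other rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Trial $k$ \emph{succeeds} if $w$ is within distance $\delta$ of the polygonal path through $\pi_t$, $t_{k+1}\le t\le t_{k+2}$. In that case, Lemma~\ref{lem:path}(i) shows that $\mathrm{Proj}_\Delta w$ is within $2\delta$ of one of these points $\pi_t$. By Lemma~\ref{lem:path}(ii), that horizon is $\epsilon$-good.

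Against an oblivious adversary the path is fixed, so different trials and cycles succeed independently. Let $q_k$ be the success probability of trial $k$ when it is run. The following lemma is proved in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:search}
In every cycle, $\sum_{k=1}^nq_k\ge Q$, where $Q=1/16$ if $m=1$, and $Q=(\delta/12)^{m-1}/(18n)$ if $m\ge2$.
\end{lemma}

One of the two parities carries at least half of this sum. Hence a cycle succeeds with probability at least $\frac12(1-e^{-Q/2})\ge Q/6$. A window $[T,\Lambda T]$ with $T\ge T_0$ contains at least $L/((n+2)\ln N)-2$ complete cycles. Finally, $n=O(\ln N/\ln\ln N)$ for $m=1$, and $n=O(\ln N)$ for $m\ge2$. This proves the following theorem.

\begin{theorem}\label{thm:rand}
There is a constant $C_m$, depending only on $m$, with the following property. Let $\epsilon\le1/16$ and $\beta\le1/2$, and suppose that
\[
\ln\Lambda\ \ge\ C_m\ln\frac1\beta\cdot
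\begin{cases}
\dfrac{\ln^2(1/\epsilon)}{\ln\ln(1/\epsilon)}&\text{if } m=1,\\[10pt]
\epsilon^{-(2m-2)}\ln^3(1/\epsilon)&\text{if } m\ge2.
\end{cases}
\]
For every oblivious adversary and every $T\ge T_0$, Algorithm~\ref{alg:rand} has an $\epsilon$-good horizon in $[T,\Lambda T]$ with probability at least $1-\beta$.
\end{theorem}

\begin{remark}
For constant $\beta$, the error is $\exp(-\Omega(\sqrt{L\ln L}))$ when $m=1$, and $O_m((\ln^3L/L)^{1/(2m-2)})$ when $m\ge2$. The policy knows $\epsilon$, but not $T$, $\Lambda$ or $\beta$. It runs $N^{O(m)}$ virtual learners and computes fixed points, and we make no claim about its efficiency.
\end{remark}

\section{Matching Lower Bounds}

\subsection{Trading Instances}

All our lower bounds use the same family of linear instances. There are $m$ markets, and market $i$ posts a price $p_s^i\in[0,1]$ on round $s$. Each market uses at most $d$ distinct prices. The decision set is $[-1,1]^{m\times d}$, and each price of each market is assigned its own coordinate when it first appears. Let $x[i,p]$ denote that coordinate, and set
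\[
f_s(x)=-\frac1m\sum_{i=1}^m p_s^i\,x[i,p_s^i],\qquad g_s^i(x)=x[i,p_s^i].
\]
Positive values are sales, and total sales may not exceed total purchases in any market. These instances have $G=1$. The action $-\mathbf 1$ is strictly feasible on every round.

Write $y_s^i=g_s^i(x_s)$ for the learner's trade. Given a horizon $t$ and a median $\mu^i\in[0,1]$ of $p_1^i,\dots,p_t^i$, define
\begin{equation}\label{eq:gap}
\Gamma_t^i=\sum_{s\le t}\big(|p_s^i-\mu^i|+(\mu^i-p_s^i)y_s^i\big)
=\sum_{s\le t}|p_s^i-\mu^i|\,\big|y_s^i-\sgn(p_s^i-\mu^i)\big|.
\end{equation}

\begin{lemma}\label{lem:market}
If $t$ is $\epsilon$-good, then $\Gamma_t^i\le2m\epsilon t$ and $\mu^iV_t^i\ge-2m\epsilon t$ for every $i$.
\end{lemma}

\begin{proof}
Let $u[i,p]=\sgn(p-\mu^i)$ for $p\ne\mu^i$. The numbers of rounds priced above and below a median differ by at most the number priced at it. Hence $u[i,\mu^i]\in[-1,1]$ can be chosen so that $\sum_{s\le t}g_s^i(u)=0$. This action is feasible in \eqref{eq:opt}, and its cost is $-\frac1m\sum_{i,s}|p_s^i-\mu^i|$. Therefore
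\[
mR_t+\sum_i\mu^iV_t^i\ \ge\ \sum_i\Gamma_t^i.
\]
Both claims follow, because $mR_t\le m\epsilon t$, each $\mu^iV_t^i\le\epsilon t$, and each $\Gamma_t^i\ge0$.
\end{proof}

A \emph{run} is an interval $I$ of rounds on which a market posts a single price $p$. Call the run \emph{wrong} if $(\mu-p)\sum_{s\in I}y_s\ge0$, where $\mu$ is that market's median. By \eqref{eq:gap}, a wrong run contributes at least $|I|\,|p-\mu|$ to $\Gamma_t$.

\subsection{Adaptive Adversaries}

Let $B_0=\{1\}$ and $B_k=(2^{k-1},2^k]$ for $k\ge1$. A market posts one price $p_k$ throughout block $B_k$. Let $\sigma_k=1$ if $\sum_{s\in B_k}y_s\ge0$, and $\sigma_k=-1$ otherwise. For a step $c>0$, the adversary moves the price against the learner:
\begin{equation}\label{eq:rule}
p_{k+1}=p_k+c\,\sigma_k.
\end{equation}

Suppose that $p_k$ and $p_{k+1}$ were both set by this rule, where $k\ge2$, and let $t\in B_{k+1}$. More than half of the first $t$ rounds lie in $B_k\cup B_{k+1}$. So the median $\mu$ lies between $p_k$ and $p_{k+1}$, which gives
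\[
\sigma_k(\mu-p_k)\ge0,\qquad
\sigma_{k-1}(\mu-p_{k-1})=c+\sigma_{k-1}(\mu-p_k)\ge0.
\]
Thus $B_{k-1}$ and $B_k$ are both wrong runs. By the triangle inequality,
\begin{equation}\label{eq:chase}
\Gamma_t\ge|B_{k-1}|\big(|\mu-p_{k-1}|+|\mu-p_k|\big)\ge c\,2^{k-2}\ge ct/8.
\end{equation}

For one constraint, let $T\in B_{k_0+1}$ and take $c=1/(2\log_2\Lambda+6)$. Post the price $\frac12$ before block $k_0$, and use \eqref{eq:rule} from block $k_0$ until time $\Lambda T$. There are at most $\log_2\Lambda+3$ steps, so the prices stay in $[0,1]$. Inequality \eqref{eq:chase} holds throughout the window.

With two constraints, one market can recentre its price while the other maintains \eqref{eq:chase}. Take $c=\frac16$ and start both markets at $\frac12$. Reset the price of market $1$ to $\frac12$ in blocks $k\equiv0\pmod4$, and that of market $2$ in blocks $k\equiv2\pmod 4$. Use \eqref{eq:rule} in all other cases. All prices lie in $\{0,\frac16,\dots,1\}$. In any two consecutive blocks, only one market is reset. So at every $t\ge5$, some market satisfies \eqref{eq:chase}. Lemma~\ref{lem:market} now gives the following theorem.

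\begin{theorem}\label{thm:lb-ad}
Against every policy, including a randomized one, an adaptive adversary can force the following on every realization.
\begin{enumerate}
\item[(a)] For $m=1$, $T\ge5$ and $\Lambda\ge2$: $\err_t\ge1/(32(\log_2\Lambda+3))$ for all $t\in[T,\Lambda T]$, in dimension $O(\ln\Lambda)$.
\item[(b)] For $m=2$: $\err_t\ge1/192$ for all $t\ge5$, on the fixed decision set $[-1,1]^{14}$.
\end{enumerate}
\end{theorem}

Part (b) extends to $m>2$ by adding constraints that are identically zero.

\subsection{Oblivious Adversaries}

An oblivious adversary cannot react to the trades. It can, however, make the learner guess a random future median. The next theorem is proved in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb-ob}
There are constants $C,c_m>0$ such that, for all sufficiently large $L$, the following holds on a decision set that depends only on $m$ and $L$. For all sufficiently large $T$ and every randomized policy, there is a fixed trading instance on which, with probability at least $0.99$, every $t\in[T,\Lambda T]$ satisfies
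\[
\err_t\ge
\begin{cases}
\exp\big(-C\sqrt{L\ln L}\big)&\text{if } m=1,\\[2pt]
c_m\,L^{-1/(2m-2)}/\ln L&\text{if } m\ge2.
\end{cases}
\]
\end{theorem}

Both lower-bound theorems hold even if the policy knows $T$ and $\Lambda$ and sees each round's functions before acting. Together with Theorems~\ref{thm:sweep} and~\ref{thm:rand}, they establish Table~\ref{tab}.

\section{Extension to Random Horizons}

With several constraints and an adaptive adversary, there may be no good horizon. We show that the signed errors can still be made small on average. Fix $n$ and put $H=\sum_{t=1}^n1/(t+1)=\ln n+O(1)$. Draw a horizon $\tau\le n$, independently of the game, with $\Pr(\tau=t)=1/((t+1)H)$.

Let $\zeta_t=(R_t,V_t^1,\dots,V_t^m)/t\in[-2,2]^{m+1}$ and $\lambda=\sqrt{\ln(m+1)/H}$. Run \textsf{AdaGrad} on $\ip{w_t}{\ell_t(\cdot)}$, where $w_t\in\Delta$ is given by
\[
w_{t,i}\propto\exp\Big(\lambda\sum_{s<t}\frac{\zeta_{s,i}}{s+1}\Big).
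\]
The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|w_t-w_s\|_1\le2\lambda\ln(t/s)$ for $s\le t$. The computation in \eqref{eq:decomp} gives
\[
\ip{w_t}{\zeta_t}\le GD\sqrt{2/t}+\frac2t\sum_{s\le t}\|w_t-w_s\|_1\le GD\sqrt{2/t}+4\lambda.
\]
Apply Hoeffding's lemma to the normalizing sum of the weights. For each $i$, this gives
\[
\sum_{t=1}^n\frac{\zeta_{t,i}}{t+1}
\le\frac{\ln(m+1)}\lambda+\sum_{t=1}^n\Big(\frac{\ip{w_t}{\zeta_t}}{t+1}+\frac{2\lambda}{(t+1)^2}\Big)
\le\frac{\ln(m+1)}\lambda+5\lambda H+3GD,
\]
where we used $\sum_t1/(\sqrt t\,(t+1))\le2$. Dividing by $H$ proves the following.

\begin{theorem}\label{thm:avg}
For every $m$ and every adaptive adversary, each of $\E_\tau[R_\tau/\tau]$ and $\E_\tau[V_\tau^i/\tau]$, $1\le i\le m$, is at most $6\sqrt{\ln(m+1)/H}+3GD/H$.
\end{theorem}

\section{Conclusion}

Whether the long-term benchmark can be attained depends on when the learner is evaluated. With one constraint, or with an oblivious adversary, a horizon-free policy can make good horizons recur, and we have determined how long it must wait. With two constraints, an adaptive adversary can prevent them altogether.

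Several questions remain. We have not determined the constant in the exponent for $m=1$, or the logarithmic factors for $m\ge2$. Apart from Theorem~\ref{thm:lb-ad}(b), our lower bounds use a dimension that grows with $\Lambda$. It would also be useful to match Theorem~\ref{thm:rand} with a first-order policy.

\begin{thebibliography}{99}

\bibitem[Balasundaram et~al.(2026)]{bala}
H.~Balasundaram, K.~K.~Mahendran, and R.~Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

\bibitem[Bernstein et~al.(2014)]{bernstein}
A.~Bernstein, S.~Mannor, and N.~Shimkin. Opportunistic approachability and generalized no-regret problems. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Blum and Mansour(2007)]{blum}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.

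\bibitem[Braverman et~al.(2026)]{braverman}
M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

\bibitem[Castiglioni et~al.(2022)]{castiglioni}
M.~Castiglioni, A.~Celli, A.~Marchesi, G.~Romano, and N.~Gatti. A unifying framework for online optimization with long-term constraints. \emph{NeurIPS}, 2022.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Drucker(2013)]{drucker}
A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Gale(1955)]{gale}
D.~Gale. The law of supply and demand. \emph{Mathematica Scandinavica}, 3, 1955.

\bibitem[Guo et~al.(2022)]{guo}
H.~Guo, X.~Liu, H.~Wei, and L.~Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. \emph{NeurIPS}, 2022.

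\bibitem[Immorlica et~al.(2022)]{immorlica}
N.~Immorlica, K.~A.~Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{Journal of the ACM}, 69(6), 2022.

\bibitem[Kesselheim and Singla(2020)]{kesselheim}
T.~Kesselheim and S.~Singla. Online learning with vector costs and bandits with knapsacks. \emph{COLT}, 2020.

\bibitem[Liakopoulos et~al.(2019)]{liakopoulos}
N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. \emph{ICML}, 2019.

\bibitem[Mannor et~al.(2009)]{mannor}
S.~Mannor, J.~N.~Tsitsiklis, and J.~Y.~Yu. Online learning with sample path constraints. \emph{JMLR}, 10, 2009.

\bibitem[Neely and Yu(2017)]{neelyyu}
M.~J.~Neely and H.~Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.

\bibitem[Orabona(2019)]{orabona}
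F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\bibitem[Qiao and Valiant(2019)]{qiao}
M.~Qiao and G.~Valiant. A theory of selective prediction. \emph{COLT}, 2019.

\bibitem[Sarkar et~al.(2025)]{sms}
D.~Sarkar, S.~Mukhopadhyay, and A.~Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.

\bibitem[Sarkar and Sinha(2025)]{sarkarsinha}
D.~Sarkar and A.~Sinha. Optimal anytime algorithms for online convex optimization with adversarial constraints. arXiv:2510.22579, 2025.

\bibitem[Sinha and Vaze(2024)]{sinhavaze}
A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.

\bibitem[Stradi et~al.(2025)]{stradi}
F.~E.~Stradi, M.~Castiglioni, A.~Marchesi, N.~Gatti, and C.~Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244, 2025.

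\bibitem[Yu et~al.(2026)]{yulee}
K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:search}}\label{app:search}

\paragraph{One constraint.}
The affine hull of $\Delta$ is a line. Let $I_{k+1}$ be the segment from $P_{k+1}$ to $P_{k+2}$, extended by $\delta/2$ at each end. Its length is $d_{k+1}$, and trial $k$ succeeds whenever $w\in I_{k+1}$. Every point of $I_{k+1}$ is within distance $\min\{2,\,d_k+d_{k+1}\}$ of $P_k$.

Put $A_k=\ln d_k$ for $0\le k\le n+1$. These numbers lie in an interval of length at most $Z$. The first sampling rule will succeed if they vary a lot, and the second if they vary little.

The segment $I_{k+1}$ contains a segment of length $d_{k+1}/2$ with endpoint $P_{k+1}$. A point at distance $s$ from $P_{k+1}$ has $|\xi|+\delta\le d_k+s$. So the first rule hits $I_{k+1}$ with probability at least
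\[
\int_0^{d_{k+1}/2}\frac{ds}{2Z(d_k+s)}
=\frac1{2Z}\ln\Big(1+\frac{d_{k+1}}{2d_k}\Big)
\ge\frac{(A_{k+1}-A_k)^+}{4Z},
\]
where we used $(1+x/2)^2\ge\max\{1,x\}$ for $x\ge0$. If $\sum_{k=1}^n(A_{k+1}-A_k)^+\ge Z$, this gives $\sum_kq_k\ge1/8$.

Otherwise, $\sum_{k=1}^n|A_{k+1}-A_k|\le3Z$, and hence $\sum_{k=0}^n|A_{k+1}-A_k|\le4Z$. At most $16Z/\ln n\le n/4$ of these increments exceed $\frac14\ln n$ in absolute value. Therefore at least $n/2$ indices $k\in\{1,\dots,n\}$ have both $|A_k-A_{k-1}|$ and $|A_{k+1}-A_k|$ at most $\frac14\ln n$. For such an index,
\[
d_k+d_{k+1}\le2\sqrt n\,d_{k-1},\qquad d_{k+1}\ge d_{k-1}/\sqrt n.
\]
The support of the second rule thus contains $I_{k+1}$, and the rule hits it with probability at least $1/(4n)$. Consequently, $\sum_kq_k\ge\frac12\cdot\frac n2\cdot\frac1{4n}=\frac1{16}$.

\paragraph{Several constraints.}
Some $k\in\{1,\dots,n\}$ satisfies $d_{k+1}\ge d_k/2$, since otherwise $d_{n+1}<2^{1-n}<\delta$. Fix such a $k$ and write $\bar d=d_{k+1}$.

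The polygonal path from $P_{k+1}$ to $P_{k+2}$ contains a point at each distance $0,2\delta,4\delta,\dots$ from $P_{k+1}$, up to $\bar d-\delta$. There are $\lfloor(\bar d-\delta)/(2\delta)\rfloor+1\ge \bar d/(3\delta)$ such distances. The open $\delta$-balls around these points are disjoint, and each of their points is a successful choice. They all lie within distance $d_k+\bar d\le3\bar d$ of $P_k$.

With probability at least $1/n$, the sampled radius lies in $[3\bar d,6\bar d]$. Comparing volumes and using $\bar d\le2$, we obtain
\[
q_k\ge\frac1n\cdot\frac{\bar d}{3\delta}\Big(\frac\delta{6\bar d}\Big)^m
\ge\frac1{18n}\Big(\frac\delta{12}\Big)^{m-1}.
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:lb-ob}}\label{app:lb}

We draw the instance at random, independently of the policy. A fixed instance with the same guarantee then exists by averaging.

\subsection{One constraint}

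Put $n=\lceil\sqrt{L/\ln L}\rceil$, $K=100n$ and $M=\lceil3e^{L/n}\rceil$. Assume $T\ge3(K+1)$, and define
\[
t_0=0,\qquad t_1=(K+1)\Big\lfloor\frac T{3(K+1)}\Big\rfloor,\qquad t_2=2t_1,\qquad t_{k+1}=Mt_k\quad(k\ge2).
\]
Then $T/3\le t_2<T$ and $t_{n+2}\ge\Lambda T$. Block $k$ is $(t_{k-1},t_k]$. Its length is a multiple of $K+1$ and is at least $t_k/2$.

Start with $J_0=[0,1]$. For $k=1,\dots,n+2$, divide $J_{k-1}$ into $K$ equal cells. Block $k$ consists of $K+1$ runs of equal length, whose prices are the endpoints of these cells. After the block, select a cell uniformly at random and let $J_k$ be its middle third. Thus $|J_k|=(3K)^{-k}$, and every price in block $k$ is at distance at least $(3K)^{-k}$ from $J_k$. The instance uses at most $(n+2)(K+1)$ prices.

Call block $k$ \emph{lucky} if the learner's net trade is negative on each of its runs priced below $J_k$, and positive on each run priced above $J_k$. The trades in the block are consistent with at most one cell, and the cell is selected independently of them. So the block is lucky with probability at most $1/K$. With probability at least $0.99$, none of the blocks $1,\dots,n$ is lucky.

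Assume this event and let $t\in[T,\Lambda T]$. Then $t$ lies in block $k+2$ for some $1\le k\le n$. The rounds in $(t_k,t]$ are more than half of the first $t$ rounds, and their prices lie in $J_k$. Hence the median lies in $J_k$, and block $k$ contains a wrong run. Since $t\le M^2t_k$, Lemma~\ref{lem:market} gives
\[
\err_t\ge\frac{\Gamma_t}{2t}\ge\frac{(3K)^{-n}}{4(K+1)M^2}
=\exp\big(-O(n\ln n+L/n)\big)=\exp\big(-O(\sqrt{L\ln L})\big).
\]

\subsection{Several constraints}

Here the learner must guess both a price and a quantity in each of $m-1$ markets. Let $\kappa\ge2$ be the least integer with $4^{\kappa(m-1)}\ge100L$, and put
\[
\epsilon=\frac{2^{-\kappa}}{16\,m\,\kappa\,8^m}=\Omega_m\big(L^{-1/(2m-2)}/\ln L\big).
\]

\paragraph{The instance.}
Phase $k$ is the interval $(s,8s]$, where $s=\kappa8^k$. The markets take turns being active, one per phase. An inactive market alternates between the prices $0$ and $1$. The active market goes through three stages.
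\begin{enumerate}
\item The rounds $(s,2s]$ form $\kappa$ runs of equal length. Start with the interval $[\frac14,\frac34]$. Each run posts the midpoint of the current interval, after which a fair coin selects one of its halves. Let $\mu$ be the midpoint of the final interval. It is at distance at least $2^{-\kappa-2}$ from each of the $\kappa$ prices.
\item The rounds $(2s,6s]$ have price $\mu$.
\item Draw $j$ uniformly from $\{0,\dots,s-1\}$. Of the rounds $(6s,8s]$, the first $s+j$ have price $1$ and the other $s-j$ have price $0$.
\end{enumerate}
All prices are multiples of $2^{-\kappa-2}$, so the dimension does not depend on $T$.

Let $V$ denote the violation of the active market. Call the phase \emph{lucky} if none of its $\kappa$ initial runs is wrong with respect to $\mu$, and
\begin{equation}\label{eq:lucky}
|V_{6s}+2j|\le2^{-\kappa}s/\kappa+1.
\end{equation}
For each initial run with price $p$, the sign of $\mu-p$ is set by a coin tossed after that run. So the first condition has probability at most $2^{-\kappa}$. The integer $j$ is independent of the history through round $6s$. So \eqref{eq:lucky} has conditional probability at most $2^{-\kappa}/\kappa+2/s$, which is at most $2^{-\kappa}$ once $s\ge2^{\kappa+2}$. Given any earlier history, such a phase is therefore lucky with probability at most $4^{-\kappa}$.

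\paragraph{A good horizon requires $m-1$ lucky phases.}
Suppose that $t$ is $\epsilon$-good. Consider any one of the $m-1$ phases immediately preceding the phase of $t$, with parameters $s,\mu,j$. Its market has been inactive since round $8s$, and $t\le8^ms$.

In this market, at least $4s$ of the first $t$ rounds have price $\mu$. The numbers of rounds priced above and below $\mu$ differ by at most $2s+2j+1\le4s$. Hence $\mu$ is a median. Since $\mu\ge\frac14$, Lemma~\ref{lem:market} gives
\[
\Gamma_t\le2m\epsilon t\le2^{-\kappa-3}s/\kappa,\qquad |V_t|\le8m\epsilon t.
\]
A wrong initial run would contribute at least $2^{-\kappa-2}s/\kappa$ to $\Gamma_t$, so there is none.

Every price in $(6s,t]$ is at distance at least $\frac14$ from $\mu$. By \eqref{eq:gap}, the trades on these rounds differ from $\sgn(p-\mu)$ by at most $4\Gamma_t$ in total. The sum of these signs is within $1$ of $2j$. Therefore
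\[
|V_{6s}+2j|\le|V_t|+4\Gamma_t+1\le16m\epsilon t+1\le2^{-\kappa}s/\kappa+1,
\]
and the phase is lucky.

For large $T$, each phase that meets the window thus contains an $\epsilon$-good horizon with probability at most $4^{-\kappa(m-1)}\le1/(100L)$. At most $L/\ln8+2\le L$ phases meet the window. A union bound completes the proof.\hfill$\square$

\begin{remark}\label{rem:most}
Good horizons can be forced to be sparse even when $m=1$. Use a single market that is active once in every $P$ phases, and take $\epsilon=2^{-\kappa}/(16\kappa8^P)$. The argument above applies with $t\le8^Ps$. It shows that each sufficiently late inactive phase contains an $\epsilon$-good horizon with probability at most $4^{-\kappa}$. The expected fraction of phases that contain such a horizon is therefore asymptotically at most $1/P+4^{-\kappa}$. Choosing $P$ and $\kappa$ large makes this fraction arbitrarily small as $\epsilon\to0$.
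\end{remark}

\end{document}
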